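# The Critical Depth of Optimal Temperature Control for Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an optimally controlled temperature brings a Langevin diffusion to the global minimum of a non-convex function. The temperature may be any adapted process with values in $[a\varepsilon,\varepsilon]$. We prove, in every dimension, that the least expected search time is $\exp((H_a+o(1))/\varepsilon)$, and we give a variational formula for $H_a$. The optimum is approached by a fixed temperature profile that is hot along finitely many curves and cold away from them. The same constant is the sharp threshold for the discounted problem of Gao, Xu and Zhou, with or without entropy regularization. For generic objectives, $H_a$ is strictly below the critical depth of simulated annealing whenever the way out of the deepest well passes another local minimum before its highest point. No temperature in the same range that depends only on the function value achieves this, and the advantage over all time schedules can be arbitrarily large.

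## 1. Introduction

Let $f:\mathbb R^d\to[0,\infty)$ be a non-convex function whose global minimum is sought. The Langevin diffusion adds noise to the gradient flow of $f$ so that local minima can be left. At a small constant temperature $\varepsilon$, the search takes a time of order $e^{E_*/\varepsilon}$ from the worst starting point [4, 11]. Here $E_*$ is the *critical depth*: the largest height above a local minimum that must be reached on the way to a global one. This number also decides which cooling schedules succeed in simulated annealing [15, 16], and it governs recent work estimates for restarted Langevin methods [18].

It is natural to let the temperature depend on the state. Fang, Qian and Gong [9] take it to be a function of the current value of $f$; see also [7]. They lower the critical depth by keeping the temperature of order one above a chosen level. Gao, Xu and Zhou [12] instead fix a range of temperatures and ask for the *best* control in that range. They characterize it, and its entropy-regularized version, by a Hamilton–Jacobi–Bellman (HJB) equation. They suggest that the global information in this equation gives an advantage over other rules, and support this with a one-dimensional experiment.

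To our knowledge, this advantage has not been quantified. Tang, Zhang and Zhou [20] prove well-posedness and convergence as the regularization vanishes, and show that the optimal process has a steady state that is neither a Dirac mass nor a Gibbs measure. Numerical solvers are developed in [21]. Gu, Guo and Zhang [14] extend the theory to a singular energy, and note in their Remark 1.4 that they do not compare the optimal feedback with constant temperatures or schedules.

The purpose of this paper is to find the constant that replaces $E_*$ under optimal control. We call it the *controlled depth* $H_a$, where $a$ is the ratio of the lowest to the highest temperature allowed. Theorem 3.1 shows that $H_a$ is the exact exponent of the least expected search time. The lower bound covers all adapted controls, however they depend on the past and on $\varepsilon$. The upper bound needs only a fixed profile that heats one curve for each critical point. Theorem 3.2 shows that, at discount rate $e^{-\alpha/\varepsilon}$, the optimal control of [12] finds the global minimum from every starting point if $\alpha>H_a$, and fails from some if $\alpha<H_a$. Section 4 proves that the gain over the classical rules is exponential for a large class of objectives.

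The mechanism is known in physics in dimension one. Heating one side of a barrier shifts the balance between two wells [19] and can drive transport along a periodic potential [5]. In higher dimension a region heated for the sake of a good exit also assists the bad exits, and which exits are good depends on the control used in all other wells. We use the action functional and the graph formulas of Freidlin and Wentzell [11]. The new steps are the reduction of an arbitrary control to one path per critical point (Proposition 3.8) and the proof that these paths can all be heated at once (Proposition 3.7). Related small-noise problems have been studied for diffusion coefficients that depend on the solution of a quasilinear equation [10, 17], and for drift control with quadratic cost [1].

The contribution is theoretical. Our profiles use global information about $f$, as the HJB equation does, and the results describe what the best use of that information achieves.

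Section 2 formulates the problem and defines $H_a$. Section 3 states and proves the main theorems. Section 4 compares optimal control with other temperature rules, and Section 5 concludes.

## 2. Problem Background and Formulation

### 2.1. Non-convex optimization and the controlled diffusion

**Assumption 2.1.** The function $f\in C^1(\mathbb R^d)$ has $\min f=0$. Its gradient is bounded, is Lipschitz with constant $L$, has finitely many zeros, and satisfies $\liminf_{|x|\to\infty}|\nabla f(x)|>0$.

Following the gradient flow from a distant point shows that $f$ grows at least linearly. We suppose that $f$ has a positive critical value, and fix $\kappa>0$ below the smallest one. Put
$$G=\{f\le\kappa\},\qquad D=\mathbb R^d\setminus G,$$
and let $z_1,\dots,z_n$ be the critical points in $D$. The only critical points in $G$ are the global minimizers.

Fix $0<a<1$. A *control* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, an $\mathcal F_0$-measurable initial point, and a progressively measurable process $\beta$ with values in $[a,1]$. The state follows
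$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon\beta_t}\,dW_t. \tag{2.1}$$
Restarting at a stopping time $\theta$ and conditioning on an event of $\mathcal F_\theta$ gives another control. Let
$$\tau=\inf\{t\ge0:X_t\in G\},\qquad T_\varepsilon(x)=\inf\mathbb E_x\tau,$$
where the infimum is over all controls with $X_0=x$. A *profile* is a Lipschitz function $b:\mathbb R^d\to[a,1]$. We write $\mathbb E^b_x$ for expectation under the feedback $\beta_t=b(X_t)$.

### 2.2. Discounting and entropy regularization

The classical problem of [12] has value $V_0(x)=\inf\mathbb E_x\int_0^\infty e^{-\rho t}f(X_t)\,dt$. In the exploratory problem the controller chooses probability densities $\pi_t$ on $[a,1]$, the state follows (2.1) with $\beta_t=\int u\,\pi_t(u)\,du$, and $\lambda\int\pi_t\ln\pi_t\,du$ is added to the running cost. Denote its value by $V_\lambda$. For $\lambda\ge0$ define the *regret*
$$\mathcal R_\varepsilon(x)=\rho V_\lambda(x)+\lambda\ln(1-a)=\inf\mathbb E_x\int_0^\infty\rho e^{-\rho t}\big[f(X_t)+\lambda\,\mathrm{KL}(\pi_t)\big]dt. \tag{2.2}$$
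Here $\mathrm{KL}\ge0$ is entropy relative to the uniform law on $[a,1]$, and that term is absent when $\lambda=0$. If the regret tends to zero, the optimal process spends asymptotically all of its discounted time near the global minimizers.

### 2.3. The controlled depth

A *path* is an absolutely continuous map $\phi:[0,T]\to\mathbb R^d$ with $\dot\phi\in L^2$ and $0\le T<\infty$. For a profile $b$, its action on $[s,t]$ is
$$I_b(\phi;s,t)=\int_s^t\frac{|\dot\phi+\nabla f(\phi)|^2}{4\,b(\phi)}\,du .$$
For $x\in D$ and $k\ge1$, let $U^b_k(x)$ be the infimum of the action over paths in $D$ from $x$ to $z_k$. Let $U_0^b(x)$ be the infimum over paths from $x$ to $G$. We omit $b$ when $b\equiv1$, so that $U_k\le U_k^b\le U_k/a$.

A segment of length $\ell$ traversed at unit speed has $I\le C_0\ell$, where $C_0=(1+\|\nabla f\|_\infty)^2/4$. Hence on each component of $D$, the function $U_k$ is either identically infinite or locally $C_0$-Lipschitz.

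A *plan* $\Gamma=(\gamma_1,\dots,\gamma_n)$ is a list of paths in $D$ with $\gamma_i(0)=z_i$. Its transition costs are
$$S^\Gamma_{ik}=\min_t\Big\{I(\gamma_i;0,t)+\frac1aU_k(\gamma_i(t))\Big\},\qquad 1\le i\le n,\quad 0\le k\le n,\quad k\ne i. \tag{2.3}$$
This is the cost of following $\gamma_i$ at the highest temperature and then leaving it for $z_k$ (for $G$, if $k=0$) at the lowest.

A *forest* is a directed graph on $\{0,\dots,n\}$ without cycles, in which each vertex has at most one outgoing edge and $0$ has none. Vertices with no outgoing edge are *roots*. Let $\mathcal T$ be the set of forests whose only root is $0$. Let $\mathcal G_i$ be the set of forests with exactly two roots in which $i$ is not connected to $0$.

A *cost array* $S=(S_{ik})$ has entries in $(-\infty,\infty]$ and $S_{i0}<\infty$. Writing $S(F)$ for the sum of its entries over the edges of $F$, set
$$h_i(S)=\min_{F\in\mathcal T}S(F)-\min_{F\in\mathcal G_i}S(F).$$
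The function $h_i$ is continuous in the finite entries, and $h_i(S)\ge0$ if $S\ge0$.

**Definition 2.2.** The *controlled depth* of $z_i$, and that of $f$, are
$$H_a(z_i)=\inf_\Gamma h_i(S^\Gamma),\qquad H_a=\max_{1\le i\le n}H_a(z_i).$$

## 3. Optimal Temperature Control at Low Temperature

### 3.1. A formal derivation

The following argument motivates Definition 2.2 and is not used in the proofs. The HJB equation for $v=T_\varepsilon$ is
$$1-\nabla f\cdot\nabla v+\min_{\beta\in[a,1]}\varepsilon\beta\,\Delta v=0,$$
so one heats where $\Delta v<0$. In the well of $z_i$ we expect $v-v(z_i)\approx\pm e^{w/\varepsilon}$, and then $\Delta v$ has the sign of $v-v(z_i)$. The controller thus heats the states that are better than the bottom of the current well, and cools those that are worse.

A rare transition follows essentially one path, so it should be enough to heat that path. The wells then form a Markov chain with rates $e^{-S^\Gamma_{ik}/\varepsilon}$, whose mean absorption times have exponents $h_i(S^\Gamma)$.

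### 3.2. Main results and preliminaries

Let $K$ be any compact set containing $z_1,\dots,z_n$ in its interior.

**Theorem 3.1.** *Under Assumption 2.1 the following hold.*

*(i) For every $i$,*
$$\lim_{\varepsilon\to0}\varepsilon\ln T_\varepsilon(z_i)=H_a(z_i),\qquad\text{and}\qquad\lim_{\varepsilon\to0}\varepsilon\ln\sup_{x\in K}T_\varepsilon(x)=H_a .$$

*(ii) For every $\delta>0$ there is a plan with the following property. If $\eta>0$ is small enough, every profile $b$ that equals $1$ on the paths of the plan, and equals $a$ at distance more than $\eta$ from them, satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon\ln\mathbb E^b_{z_i}\tau\le H_a(z_i)+\delta\quad\text{for all }i,\qquad\limsup_{\varepsilon\to0}\varepsilon\ln\sup_{x\in K}\mathbb E^b_x\tau\le H_a+\delta .$$

For $d\ge2$ the heated region can therefore have arbitrarily small volume.

**Theorem 3.2.** *Under Assumption 2.1, fix $\lambda\ge0$ and $\alpha>0$, and let $\rho=e^{-\alpha/\varepsilon}$.*

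*(i) If $\alpha>H_a$, then $\sup_K\mathcal R_\varepsilon\to0$ as $\varepsilon\to0$.*

*(ii) If $\alpha<H_a$, then $\liminf_{\varepsilon\to0}\sup_K\mathcal R_\varepsilon\ge\kappa$.*

The regret does not involve $\kappa$, so Theorem 3.2 also shows that $H_a$ does not depend on $\kappa$.

We prepare the proofs with three lemmas. Below, $\|\cdot\|_t$ is the supremum norm on $[0,t]$, and $I(\phi)=\infty$ if the continuous function $\phi$ is not a path. Constants $C,c$ do not depend on $\varepsilon$ or on the control.

**Lemma 3.3.** *Let $\phi\in C([0,T];\mathbb R^d)$.*

*(a) If $p<I(\phi)$, there is $\eta>0$ such that $\mathbb P(\|X-\phi\|_T<\eta)\le e^{-p/\varepsilon}$ for all controls.*

*(b) If $p>I(\phi)/a$ and $\eta>0$, there is $\eta'>0$ such that $\mathbb P(\|X-\phi\|_T<\eta)\ge e^{-p/\varepsilon}$ for all small $\varepsilon$ and all controls with $|X_0-\phi(0)|\le\eta'$.*

*(c) For each $p$ and each bounded set of initial points, there is a compact $\mathcal K\subset C([0,T];\mathbb R^d)$ with $\mathbb P(X\notin\mathcal K)\le e^{-p/\varepsilon}$ for all small $\varepsilon$ and all controls.*

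*Proof.* (a) For smooth $\xi$, put
$$\Lambda_\xi(\psi)=\int_0^T\xi\cdot\big(d\psi+\nabla f(\psi)\,dt\big)-\int_0^T|\xi|^2dt.$$
Integration by parts shows that $\Lambda_\xi$ is continuous in the supremum norm, and $I=\sup_\xi\Lambda_\xi$. Since $\beta\le1$, we have $\mathbb Ee^{\Lambda_\xi(X)/\varepsilon}\le1$. Choose $\xi$ with $\Lambda_\xi>p$ near $\phi$ and apply Markov's inequality.

(b) By Girsanov's theorem, add the drift $\dot\phi+\nabla f(\phi)$ to (2.1). The new measure $\tilde{\mathbb P}$ has relative entropy at most $I(\phi)/(a\varepsilon)$ with respect to $\mathbb P$. For small $\eta'$, the Gronwall and Doob inequalities show that $A=\{\|X-\phi\|_T<\eta\}$ has $\tilde{\mathbb P}(A)\to1$, uniformly over controls. The claim follows from the entropy inequality
$$\ln\mathbb P(A)\ge-\frac{I(\phi)/(a\varepsilon)+\ln2}{\tilde{\mathbb P}(A)}.$$

(c) The martingale $\int\sqrt\beta\,dW$ is a Brownian motion run with a $1$-Lipschitz clock. Its Hölder norm of order $1/4$ therefore has a Gaussian tail, uniformly over controls. The drift is bounded, so the Arzelà–Ascoli theorem applies. ∎

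Let $r\in(0,1]$ be so small that the closed balls $B_i=\bar B(z_i,r)$ are disjoint subsets of $D\cap K$, and put $B_0=G$. For $T\ge0$ define
$$\sigma=\tau\wedge\inf\{t\ge T:X_t\in B_1\cup\dots\cup B_n\}, \tag{3.1}$$
and let $Y\in\{0,\dots,n\}$ be the index with $X_\sigma\in B_Y$.

**Lemma 3.4.** *Given $r$ and $T$, there are $C,c>0$ such that, for small $\varepsilon$ and all controls,*
$$\mathbb P(\sigma>t)\le e^{(C-ct)/\varepsilon}\,\mathbb Ee^{f(X_0)/(2\varepsilon)}.$$
*In particular $\mathbb E_x\sigma\le C(1+f(x))$. There is also $R$ such that $\sup_t\mathbb E(f(X_t)-R)^+\le C\varepsilon$ whenever $X_0\in K$.*

*Proof.* Let $Z_t=e^{f(X_t)/(2\varepsilon)}\ge1$. Itô's formula, applied to mollifications of $f$, bounds the drift of $Z$ by
$$Z_t\Big(\frac{Ld}2-\frac{|\nabla f(X_t)|^2}{4\varepsilon}\Big).$$
Thus $\mathbb EZ_T\le e^{LdT/2}\,\mathbb EZ_0$. Between times $T$ and $\sigma$ the gradient is bounded away from zero, so $e^{ct/\varepsilon}Z_t$ is a supermartingale there. This gives the tail bound.

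Now take $R>\max_Kf$. For small $\varepsilon$ the drift of $Z$ is at most $-Z_t+Ce^{R/(2\varepsilon)}$, so $\mathbb EZ_t\le Ce^{R/(2\varepsilon)}$ for all $t$. Conclude with $y^+\le2\varepsilon e^{y/(2\varepsilon)}$. ∎

Next consider a Markov chain on $\{0,\dots,n\}$ with rates $r_{ik}\ge0$ and $r_{i0}>0$, absorbed at $0$. Its mean absorption times solve $\sum_kr_{ik}(u_k-u_i)=-1$ with $u_0=0$. By the matrix-forest formula [11, Chapter 6, §3],
$$u_i=\sum_{F\in\mathcal G_i}\prod_{e\in F}r_e\Big/\sum_{F\in\mathcal T}\prod_{e\in F}r_e . \tag{3.2}$$
For $r_{ik}=e^{-S_{ik}/\varepsilon}$ this gives $\varepsilon\ln u_i\to h_i(S)$. By the maximum principle, a vector $v$ with $v_0=0$ and $\sum_kr_{ik}(v_k-v_i)\le-1$ for all $i\ge1$ satisfies $v\ge u$. The same holds with both inequalities reversed.

A *gap array* is an array of limits
$$g(j,k)=\lim\varepsilon\ln(v^\varepsilon_k-v^\varepsilon_j)^+\in[-\infty,\infty),\qquad0\le j,k\le n,$$
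taken along a sequence $\varepsilon\to0$, where $v^\varepsilon_k\ge0=v_0^\varepsilon$. It records by how much $k$ is worse than $j$. Clearly $g(i,i)=g(i,0)=-\infty$, $g(j,i)\le g(0,i)$, and
$$g(i,k)\le\max\{g(i,l),g(l,k)\}. \tag{3.3}$$
We call a cost array $S$ *$\delta$-balanced for $g$* if, for every $i\ge1$,
$$\max\Big\{0,\ \max_{k\ne i}\,[g(i,k)-S_{ik}]\Big\}\le\max_{j\ne i}\,[g(j,i)-S_{ij}]+\delta. \tag{3.4}$$
On the exponential scale, the gain from good transitions then pays for both the elapsed time and the bad transitions.

**Lemma 3.5.** *(a) If $S$ is $\delta$-balanced for $g$, then $h_i(S)\le g(0,i)+n\delta$ for all $i$.*

*(b) Every cost array $S$ is $0$-balanced for some $g$ with $g(0,i)=h_i(S)$ for all $i$.*

*Proof.* (a) Let $\delta'>\delta$. In each row of $S$, subtract $\delta'$ from an entry attaining the maximum on the right of (3.4), and call the result $S'$. For small $\varepsilon$ in the sequence,
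$$\sum_ke^{-S'_{ik}/\varepsilon}(v^\varepsilon_k-v^\varepsilon_i)\le-1.$$
The maximum principle and (3.2) give $h_i(S')\le g(0,i)$. Finally $h_i(S)\le h_i(S')+n\delta'$.

(b) Let $v^\varepsilon$ be the mean absorption times for the rates $r_{ik}=e^{-S_{ik}/\varepsilon}$, and pass to a sequence along which $g$ exists. Take exponents in the identity $1+\sum_kr_{ik}(v_k-v_i)^+=\sum_jr_{ij}(v_i-v_j)^+$. ∎

### 3.3. From plans to profiles

Write $Q^b_{ik}=U^b_k(z_i)$. The next estimate is the Freidlin–Wentzell bound for a fixed diffusion. We include its proof because the state space is not compact.

**Proposition 3.6.** *For every profile $b$,*
$$\limsup_{\varepsilon\to0}\varepsilon\ln\mathbb E^b_{z_i}\tau\le h_i(Q^b),\qquad\limsup_{\varepsilon\to0}\varepsilon\ln\sup_{x\in K}\mathbb E^b_x\tau\le\max_ih_i(Q^b).$$

*Proof.* The coefficients are bounded and Lipschitz. Hence $X$ satisfies the large deviation bounds for open and closed sets of trajectories with action $I_b$, uniformly over compact sets of initial points [8, Corollary 5.6.15]. Fix $\delta>0$ and take $C_0r/a\le\delta$. We claim that, for large $T$ in (3.1) and small $\varepsilon$,
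$$e^{-(Q^b_{ik}+3\delta)/\varepsilon}\le\mathbb P_x(Y=k)\le e^{-(Q^b_{ik}-3\delta)/\varepsilon},\qquad x\in B_i,\ k\ne i. \tag{3.5}$$
If $Q^b_{ik}=\infty$, the two balls lie in different components of $D$ and all three terms vanish. Suppose that it is finite.

For the lower bound, join $x$ to $z_i$ by a segment, follow a path of action at most $Q^b_{ik}+\delta$, and continue by the gradient flow until time $T$. All nearby trajectories have $Y=k$.

For the upper bound, Lemma 3.4 allows us to assume $\sigma\le T'$ for a fixed large $T'$. Then $X$ belongs to the closed set of trajectories that reach $B_k$ by time $T'$ while staying in $\{f\ge\kappa\}$. After segments are added at its ends, such a trajectory $\psi$ joins $z_i$ to $z_k$, or to $G$. If $k\ge1$, the paths $\psi+s\nabla f(\psi)$ have the same endpoints and lie in $D$ for small $s>0$, and their actions converge to that of $\psi$. The original trajectory therefore has action at least $Q^b_{ik}-2\delta$. This proves (3.5).

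Let $\bar v_i=\sup_{x\in B_i}\mathbb E^b_x\tau$, which is finite by (3.5) and Lemma 3.4. Choose $x_i\in B_i$ with $\mathbb E^b_{x_i}\tau\ge\bar v_i-1$, and put $r_{ik}=\mathbb P_{x_i}(Y=k)$. The strong Markov property gives $\sum_kr_{ik}(\bar v_k-\bar v_i)\ge-C$, so $\bar v\le Cu$. By (3.2) and (3.5),
$$\limsup_{\varepsilon\to0}\varepsilon\ln\bar v_i\le h_i(Q^b)+6n\delta.$$
For $x\in K$ we have $\mathbb E^b_x\tau\le C+\max_i\bar v_i$. Let $\delta\to0$. ∎

A profile heats all the paths of a plan at once. The diffusion may then use the path of one well to make a bad transition from another. The next result shows that this does no harm if each path is cut at the right place.

**Proposition 3.7.** *The paths of any plan $\Gamma$ have initial pieces with the following property. For small $\eta$, every profile $b$ that equals $1$ on these pieces, and equals $a$ at distance more than $\eta$ from them, satisfies $h_i(Q^b)\le h_i(S^\Gamma)+C\eta$ for all $i$. The constant $C$ is independent of $\eta$ and $b$.*

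*Proof.* Take $g$ from Lemma 3.5(b) for $S=S^\Gamma$. By Lemma 3.5(a), it suffices to show that $Q^b$ is $C\eta$-balanced for $g$.

*Step 1: cutting the paths.* For $1\le l\le n$ put
$$\Phi_l=\max_{j\ne l}\,[g(j,l)-S_{lj}]\ge0,\qquad A_l(t)=\Phi_l+I(\gamma_l;0,t).$$
By (2.3) and (3.4), for all $t$ and $k$,
$$g(l,k)-\tfrac1aU_k(\gamma_l(t))\le A_l(t),\qquad g(k,l)-\tfrac1aU_k(\gamma_l(t))\le A_l(t). \tag{3.6}$$
The second inequality is an equality for some $t$ and $k$. Let $t_l$ be the first such time and $j_l$ a corresponding index. We keep the piece $\gamma_l|_{[0,t_l]}$. Let $N_l$ be its closed $\eta$-neighborhood, with $\eta$ so small that $N_l\subset D$.

Two facts hold for $t\le t_l$. First, following the piece to its end gives
$$0\le U^b_{j_l}(\gamma_l(t))\le I(\gamma_l;t,t_l)+\tfrac1aU_{j_l}(\gamma_l(t_l))=g(j_l,l)-A_l(t). \tag{3.7}$$
Second, there is an index $q$ with
$$U_q(\gamma_l(t))=0\quad\text{and}\quad g(q,l)<A_l(t). \tag{3.8}$$
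Indeed, the gradient flow from $\gamma_l(t)$ enters $G$ or converges to some $z_q$, which gives an index with $U_q=0$. For $t<t_l$ the inequality is strict by the choice of $t_l$. For $t=t_l>0$, take an index that serves along a sequence of times increasing to $t_l$, and use that $U_q$ is continuous and $A_l$ is nondecreasing. For $t=t_l=0$, take $q=l$.

*Step 2: crossing one neighborhood.* Fix $i$ and put $\Psi=\max_{j\ne i}[g(j,i)-Q^b_{ij}]$. By (3.7) at $t=0$, we have $\Psi\ge\Phi_i\ge0$. Let $\phi$ be any path in $D$ starting at $z_i$, and define
$$J(s)=I_b(\phi;0,s),\qquad P(s)=\max_k\big[g(i,k)-\tfrac1aU_k(\phi(s))\big]-J(s).$$
By (3.6), $P(0)\le\Psi$. We claim that
$$P(s')\le\max\{P(s),\Psi\}+C\eta\qquad\text{if }s\le s'\text{ and }\phi(s),\phi(s')\in N_l. \tag{3.9}$$

Choose $t,t'\le t_l$ such that $\gamma_l(t)$ and $\gamma_l(t')$ are within $\eta$ of $\phi(s)$ and $\phi(s')$, respectively. Write $j=j_l$, and take $q$ from (3.8) at time $t$. From (3.3), (3.6) and (3.8),
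$$P(s')\le\max\{g(i,l),A_l(t')\}-J(s')+C\eta,\qquad g(i,q)-J(s)\le P(s)+C\eta. \tag{3.10}$$
Note also that $J(s')\ge J(s)$. There are two cases.

Suppose that $g(i,l)<g(j,l)$. Since $g(j,l)\le\max\{g(j,i),g(i,l)\}$, we get $g(j,l)\le g(j,i)$. By (3.7),
$$Q^b_{ij}\le J(s)+C\eta+g(j,l)-A_l(t).$$
Hence $A_l(t)-J(s)\le\Psi+C\eta$, and in the same way $A_l(t')-J(s')\le\Psi+C\eta$. Moreover $g(i,l)\le\max\{g(i,q),A_l(t)\}$ by (3.3) and (3.8). Substituting these bounds in (3.10) gives (3.9).

Suppose instead that $g(i,l)\ge g(j,l)$. By (3.7), both $A_l(t)$ and $A_l(t')$ are at most $g(i,l)$. Then (3.8) gives $g(q,l)<g(i,l)$, and (3.3) forces $g(i,l)\le g(i,q)$. Again (3.10) gives (3.9).

*Step 3: conclusion.* On a time interval during which $\phi$ avoids every $N_l$, we have $b(\phi)=a$. There $P$ is nonincreasing, by the triangle inequality for $U_k$. Follow $\phi$ until it meets some $N_l$, apply (3.9) up to its last visit to that $N_l$, and repeat with the remaining neighborhoods. Each is used at most once, so $P\le\Psi+C\eta$ at the end of $\phi$.

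If $\phi$ ends at $z_k$, this gives $g(i,k)-I_b(\phi)\le\Psi+C\eta$. Taking the infimum of $I_b(\phi)$ proves (3.4) for $Q^b$. ∎

### 3.4. From controls to plans

The lower bound rests on one observation. If a control makes the diffusion likely to follow a path, it cannot prevent departures from that path at the cost of the lowest temperature.

**Proposition 3.8.** *For every $\delta>0$ and every sequence $\varepsilon\to0$, there are a subsequence and a plan $\Gamma$ such that, along the subsequence,*
$$h_i(S^\Gamma)\le\liminf\varepsilon\ln T_\varepsilon(z_i)+4n\delta/a\qquad\text{for all }i.$$

*Proof.* Take $2C_0r\le\delta$. Let $v_k$ be the infimum of $\mathbb E\tau$ over all controls with $X_0\in B_k$ almost surely. Then $v_0=0$, and $v_i\le T_\varepsilon(z_i)\le e^{C/\varepsilon}$ by Proposition 3.6. By restarting and conditioning, every control and stopping time $\theta$ satisfy
$$\mathbb E[\tau\mid\mathcal F_\theta]\ge\theta+v_k\quad\text{on }\{\theta\le\tau,\ X_\theta\in B_k\}. \tag{3.11}$$

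For each $i\ge1$ and each $\varepsilon$, choose a control starting in $B_i$ with $\mathbb E\tau\le v_i+\varepsilon$. Put
$$M_t=\mathbb E[\tau\mid\mathcal F_t]-v_i .$$
This uniformly integrable martingale is constant after $\tau$ and has mean in $[0,\varepsilon]$. Pass to a subsequence along which the gap array $g$ of $v$ exists, together with the limits
$$m_N=\lim\varepsilon\ln(1+\mathbb EM_N^+)$$
for all integers $N\ge1$ and all $i$.

Now fix $i$. The sequence $m_N$ is nondecreasing and bounded. Let $m\ge0$ be its limit, and choose an integer $T\ge1$ with $m_T\ge m-\delta$. Use this $T$ in (3.1).

*Step 1: a dominant good transition.* Let $\Sigma=\mathbb E(v_i-v_Y)^+$. By (3.11), $M_\sigma\ge\sigma+v_Y-v_i$. Therefore
$$\mathbb E\sigma\le\Sigma+\varepsilon,\qquad\mathbb EM_T^+\le\varepsilon+\mathbb EM_T^-\le\varepsilon+\mathbb EM_\sigma^-\le\varepsilon+\Sigma .$$
Here we used $M_T=M_{T\wedge\tau}$ and $T\wedge\tau\le\sigma$. The drift is bounded and $B_i$ has positive distance from $G$, so $\mathbb E\sigma\ge\mathbb E(1\wedge\tau)\ge c>0$. Hence $1+\mathbb EM_T^+\le C\Sigma$ for small $\varepsilon$.

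It follows that there is $j\ne i$, with $g(j,i)$ finite, such that
$$\limsup\varepsilon\ln\mathbb P(Y=j)\ge-p,\qquad p:=g(j,i)+\delta-m .$$

*Step 2: a dominant path.* By Lemmas 3.4 and 3.3(c), there are $T'$ and a compact set $\mathcal K\subset C([0,T'];\mathbb R^d)$ with $\limsup\varepsilon\ln\mathbb P(X\in\mathcal K)\ge-p$, all of whose elements start in $B_i$ and meet $B_j$. For $\phi\in\mathcal K$ define
$$\ell(t)=\inf_{\eta>0}\limsup\varepsilon\ln\mathbb P(\|X-\phi\|_t<\eta)\le0 .$$
Some $\phi\in\mathcal K$ has $\ell(T')\ge-p$, since otherwise a finite cover of $\mathcal K$ would give a contradiction. Fix this $\phi$.

Let $s>0$ be the first time at which $\phi$ is in $B_j\cup G$, say $\phi(s)\in B_{j'}$ with $j'\in\{j,0\}$. Then $g(j',i)\ge g(j,i)$. Applying Lemma 3.3(a) to the control restarted at time $t$ gives
$$-p\le\ell(s)\le\ell(t)-I(\phi;t,s),\qquad0\le t<s. \tag{3.12}$$
In particular $I(\phi;0,s)\le p$, so $\phi|_{[0,s]}$ is a path.

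*Step 3: departures from the path.* Let $t<s$ and $k\ge1$, and let $\psi$ be a path in $D$ from $\phi(t)$ to $z_k$, of duration $t'$. If $X$ stays close enough to $\phi$ until time $t$ and then close enough to $\psi$, then $\tau>t+t'$ and $X_{t+t'}\in B_k$. On this event $M_{t+t'}\ge v_k-v_i$, by (3.11). Since $m$ bounds the exponent of $\mathbb EM^+$ at every fixed time, Lemma 3.3(b) gives
$$\ell(t)-I(\psi)/a+g(i,k)\le m.$$
Take the infimum over $\psi$ and use (3.12). For all $t<s$ and all $k$, we obtain
$$g(i,k)-I(\phi;0,t)-\tfrac1aU_k(\phi(t))\le\Phi:=g(j,i)+\delta-I(\phi;0,s). \tag{3.13}$$
Also $\Phi\ge m\ge0$, because $I(\phi;0,s)\le p$.

*Step 4: the plan.* Let $\gamma_i$ be the segment from $z_i$ to $\phi(0)$, followed by $\phi|_{[0,s']}$. Here $s'<s$ is so close to $s$ that $U_{j'}(\phi(s'))\le\delta$. Then $S^\Gamma_{ij'}\le\delta+I(\phi;0,s)+\delta/a$, and so
$$g(j',i)-S^\Gamma_{ij'}\ge\Phi-3\delta/a.$$
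Each $U_k$ varies by at most $\delta$ on the initial segment, so (3.13) gives $g(i,k)-S^\Gamma_{ik}\le\Phi+\delta/a$.

Doing this for every $i$ produces a plan whose cost array is $(4\delta/a)$-balanced for $g$. Apply Lemma 3.5(a) and recall that $v_i\le T_\varepsilon(z_i)$. ∎

### 3.5. Proofs of the main theorems

*Proof of Theorem 3.1.* Propositions 3.6 and 3.7 give $\limsup\varepsilon\ln T_\varepsilon(z_i)\le h_i(S^\Gamma)$ for every plan. Proposition 3.8, applied to a sequence realizing the lower limit, gives $\liminf\varepsilon\ln T_\varepsilon(z_i)\ge H_a(z_i)$. This proves the first limit in (i).

Now that these limits exist, Proposition 3.8 provides a single plan with $h_i(S^\Gamma)\le H_a(z_i)+\delta/2$ for all $i$. Cut it as in Proposition 3.7. For small $\eta$ the corresponding profiles satisfy
$$h_i(Q^b)\le H_a(z_i)+\delta\qquad\text{for all }i. \tag{3.14}$$
Proposition 3.6 now gives (ii), and the second limit in (i) follows. ∎

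*Proof of Theorem 3.2.* (i) By (3.14) there is a profile with $\max_ih_i(Q^b)<\alpha$. Put $\bar\beta=(1+a)/2$. Replacing $b$ by $(1-s)b+s\bar\beta$ with $s$ small preserves this inequality, so we may assume that $a+\zeta\le b\le1-\zeta$ for some $\zeta>0$.

Until time $\tau$, let $\pi_t$ be uniform on $[b(X_t)-\zeta,b(X_t)+\zeta]$. Afterwards let it be uniform on $[a,1]$, so that $\beta_t=\bar\beta$ and the entropy cost vanishes. If $\lambda=0$, use the same $\beta$.

Fix $\eta>0$. For the diffusion with $\beta\equiv\bar\beta$, define
$$w(y)=\mathbb E_y\int_0^\infty\rho e^{-\rho t}\,\mathbf 1\{f(X_t)>\eta\}\,dt .$$
Since $f\le\eta+R\,\mathbf 1\{f>\eta\}+(f-R)^+$, Lemma 3.4 gives
$$\mathcal R_\varepsilon(x)\le\eta+C\rho\,\mathbb E^b_x\tau+R\sup_Gw+C\varepsilon,\qquad x\in K.$$
The second term tends to zero uniformly by Proposition 3.6. As $\eta$ is arbitrary, it remains to show that $\sup_Gw\to0$.

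The Gibbs measure $\mu\propto e^{-f/(\varepsilon\bar\beta)}dx$ is invariant, so $\int w\,d\mu=\mu(f>\eta)\le e^{-\eta/(2\varepsilon)}$ for small $\varepsilon$. In $\{f<\eta\}$ we have
$$\varepsilon\bar\beta\,\Delta w-\nabla f\cdot\nabla w=\rho w.$$
After space is rescaled by $\varepsilon$, this equation is uniformly elliptic with bounded coefficients. Let $z$ be a global minimizer and let $r'$ be small. Harnack's inequality [13, Theorem 8.20], applied along chains of balls of radius $\varepsilon$, gives
$$\sup_{B(z,r')}w\le e^{C(1+r'/\varepsilon)}\,\frac{e^{-\eta/(2\varepsilon)}}{\mu(B(z,r'))},$$
with $C$ independent of $r'$. Since $\varepsilon\ln\mu(B(z,r'))\to0$, the right side tends to zero once $r'$ is small enough.

At some fixed time $t_0$, the gradient flow has carried all of $G$ to within $r'/2$ of the global minimizers. Hence $w(y)\le\rho t_0+\mathbb E_yw(X_{t_0})\to0$, uniformly on $G$.

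(ii) Suppose that $\sup_K\mathcal R_\varepsilon<\kappa(1-2c)$ along a sequence, for some $c>0$. Take $\alpha<\alpha'<H_a$ and $t_\varepsilon=e^{\alpha'/\varepsilon}$, so that $\rho t_\varepsilon\to\infty$. By (2.2), for small $\varepsilon$ each $x\in K$ admits a control with
$$\mathbb P_x\Big(\min_{t\le t_\varepsilon}f(X_t)<\kappa\Big)>c .$$
For a fixed pair $(W,\beta)$, this probability is lower semicontinuous in the initial point. Thus, for each $\varepsilon$, finitely many such pairs serve all of $K$.

Run an independent copy of the appropriate pair for time $t_\varepsilon$, then use $\beta=1$ until the state is in $K\cup G$, and repeat. By Lemma 3.4 each round has mean length at most $t_\varepsilon+C$, and it reaches $G$ with conditional probability at least $c$. Hence $\sup_KT_\varepsilon\le(t_\varepsilon+C)/c$, which contradicts Theorem 3.1(i). ∎

## 4. Comparison with Other Temperature Rules

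In this section $K$ is a sufficiently large ball. The *exponent* of a family of controls is $\liminf_{\varepsilon\to0}\varepsilon\ln\sup_{x\in K}\mathbb E_x\tau$. Let $\Theta(x,y)$ be the infimum of $\max f\circ\phi$ over paths $\phi$ from $x$ to $y$, and define $\Theta(x,G)$ in the same way. The classical critical depth is
$$E_*=\max_i\,[\Theta(z_i,G)-f(z_i)].$$

### 4.1. Temperatures that depend on the function value

**Proposition 4.1.** *For any Lipschitz functions $\varphi_\varepsilon:[0,\infty)\to[a,1]$, the feedback $\beta_t=\varphi_\varepsilon(f(X_t))$ has exponent at least $E_*$.*

*Proof.* We may assume $E_*>0$. Let $z$ attain it and put $\Theta=\Theta(z,G)$. The component $O$ of $\{f<\Theta\}$ containing $z$ is bounded and disjoint from $G$. Let $F(x)=\int_{f(z)}^{f(x)}du/\varphi_\varepsilon(u)$. The generator is symmetric with respect to $e^{-F/\varepsilon}dx/\varphi_\varepsilon(f)$, with Dirichlet form $\varepsilon\int|\nabla\chi|^2e^{-F/\varepsilon}dx$.

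For small $\delta>0$, take $\chi=\min\{1,(\Theta-\delta-f)^+/\delta\}$ on $O$. Where $\nabla\chi\ne0$ we have $F\ge E_*-2\delta$, while $|F|\le|f-f(z)|/a$ is small near $z$. The principal Dirichlet eigenvalue of $O$ is therefore at most $e^{-(E_*-2\delta-o(1))/\varepsilon}$. Its reciprocal is a lower bound for the largest mean exit time from $O$. ∎

Now suppose that $f$ is a $C^3$ Morse function with distinct critical values, and that both descending branches of every saddle of index one end at local minima. These conditions are generic. Let $z_0$ be the global minimizer.

Whenever two components of the sublevel sets merge at a saddle, join the two minima at the ends of its branches. This gives a tree on the local minima, the minimal spanning tree of the landscape (compare [6]). Direct it towards $z_0$. If the edge leaving $z_i$ goes to $z_{j(i)}$ through the saddle $z_{s(i)}$, its *climb* is $c_i=f(z_{s(i)})-f(z_i)$. Let $E_1$ be the largest climb, or $0$ if there are no edges.

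We have $E_1\le E_*$. If $E_*>0$, the inequality is strict exactly when, from every well of depth $E_*$, the first saddle on the route to $z_0$ is not the highest one.

**Theorem 4.2.** *For such $f$ there is $c>0$, independent of $a$, with*
$$H_a\le\max\Big\{E_1,\ E_*-c\Big(\frac1a-1\Big)\Big\}.$$
*In particular, if $E_1<E_*$ then $H_a<E_*$ for every $a<1$. For small $a$, the controlled depth is at most the largest single climb.*

*Proof.* If $z_i$ is not a local minimum, choose a local minimum $z_{j(i)}$ with $U_{j(i)}(z_i)=0$. Put $s(i)=i$ and $c_i=0$, and let $\gamma_i$ be constant.

If $z_i$ is a local minimum, let $\gamma_i$ ascend the branch to $z_{s(i)}$ along $\dot\gamma=\nabla f(\gamma)$, with the two infinite ends replaced by short segments. Given $\delta>0$, this can be done with action at most $c_i+\delta$. For this plan, the tree with edges $i\to j(i)$ costs at most $\sum_ic_i+n\delta$.

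We now bound the cost of a forest $F$ with roots $0$ and $l$. By Kruskal's algorithm, $\sum_if(z_{s(i)})$ is the least weight of a spanning tree on $\{0,\dots,n\}$ with edge weights $\Theta(z_i,z_k)$. The inequality $\frac14|\dot\phi+\nabla f|^2\ge\dot\phi\cdot\nabla f$ gives $U_k(z_i)\ge\Theta(z_i,z_k)-f(z_i)$. Adding the edge $l\to0$ to $F$ yields a spanning tree, and so
$$\sum_{(i,k)\in F}U_k(z_i)\ge\sum_ic_i-E_* . \tag{4.1}$$
Moreover, by (2.3),
$$S^\Gamma_{ik}\ge U_k(z_i)+\Big(\frac1a-1\Big)\min_tU_k(\gamma_i(t)). \tag{4.2}$$

Let $z_i$ be a local minimum. The closure of the unstable manifold of $z_{s(i)}$ is an attractor of the gradient flow. Its only critical points are $z_i$, $z_{s(i)}$ and $z_{j(i)}$, and it meets $G$ only if $j(i)=0$. Leaving a neighborhood of an attractor costs positive action [11, Chapter 4]. Hence there is $c>0$, independent of $a$ and of small $\delta$, such that $U_k\ge c$ on $\gamma_i$ for all $k\notin\{i,s(i),j(i)\}$.

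If $F$ contains such an edge $i\to k$, then (4.1) and (4.2) give
$$S^\Gamma(F)\ge\sum_ic_i-E_*+c\,(1/a-1).$$
Otherwise the edge leaving each $i\ne l$ costs at least $c_i$, because $\Theta(z_i,z_{j(i)})=\Theta(z_i,z_{s(i)})=f(z_{s(i)})$ for a local minimum $z_i$. Then $S^\Gamma(F)\ge\sum_ic_i-E_1$. Subtract these bounds from the cost of the tree and let $\delta\to0$. ∎

### 4.2. The one-dimensional case

For $x,y\in\mathbb R$, let $\mathrm{Up}(x,y)$ and $\mathrm{Down}(x,y)$ be the total ascent and the total descent of $f$ on the way from $x$ to $y$.

**Proposition 4.3.** *If $d=1$ and the global minimizer is unique, then*
$$H_a=\max\Big\{\mathrm{Up}(x,y)-\frac1a\mathrm{Down}(x,y):\ x\in D,\ y\text{ between }x\text{ and }G\Big\}.$$

*Proof.* The set $G$ is an interval, and by symmetry it suffices to consider $x<x_*=\min G$. Let $F'=(f')^+-(f')^-/a$ and
$$u(x)=\frac1\varepsilon\int_x^{x_*}\int_{-\infty}^ye^{(F(y)-F(z))/\varepsilon}\,dz\,dy .$$
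Then $u'$ is negative and bounded, and $\varepsilon u''-F'u'=-1$. Consequently
$$\varepsilon\beta u''-f'u'=-\beta+(\beta F'-f')u'\ge-1\qquad\text{for all }\beta\in[a,1].$$
For the feedback with $\beta=1$ where $f'>0$ and $\beta=a$ elsewhere, the left side equals $-\beta\le-a$. This feedback has a weak solution, since its coefficients are bounded and nondegenerate [3]. Itô's formula gives $u\le T_\varepsilon\le u/a$. Laplace's method and Theorem 3.1 complete the proof. ∎

Setting $a=1$ in this formula gives $E_*$. Optimal control thus counts each descent $1/a$ times.

**Remark 4.4 (The double well).** The numerical example of [12] satisfies Assumption 2.1 and has a single barrier, of height $6$. Hence $H_a=E_*=6$ for every $a$. The exponential gain described here needs an intermediate well and cannot be seen in that example.

### 4.3. Time schedules

Fix $N\ge2$. Let $f$ on $\mathbb R$ have local minima $x_1<\dots<x_{N+1}$, of which only the last is global. Suppose that its other critical points are one maximum $s_k$ in each interval $(x_k,x_{k+1})$, and that
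$$f(s_k)-f(x_k)=1\quad(k\le N),\qquad f(s_k)-f(x_{k+1})=a\quad(k<N).$$
For $2\le k\le N$, suppose that $f$ is symmetric about $x_k$ on the component $O_k$ of $\{f<f(x_k)+a/2\}$ containing $x_k$.

**Proposition 4.5.** *For this function $H_a=1$ and $E_*=1+(N-1)(1-a)$. Every family of temperature processes independent of $W$, monotone or not, has exponent at least $(N-1)(1-a)/2$.*

*Proof.* The value of $H_a$ follows from Proposition 4.3, and that of $E_*$ from its definition. For the last claim, condition on the schedule, so that it is deterministic. The estimates below are uniform over schedules and starting times.

Started at $x_k$ with $2\le k\le N$, the diffusion leaves $O_k$ through each end with probability $1/2$, by symmetry. From the left end a climb of $a/2$ remains. By Lemma 3.3(b), the diffusion reaches $x_{k-1}$ before $x_k$ with probability at least $e^{-(1/2+o(1))/\varepsilon}$.

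While $X$ is in $[x_k,s_k]$, the process $\int_{x_k}^{X_t}e^{f(y)/\varepsilon}dy$ is a supermartingale. From the right end of $O_k$, the diffusion therefore reaches $s_k$ before $x_k$ with probability at most $e^{-(1-a/2-o(1))/\varepsilon}$.

Consider the successive distinct wells visited, counting $G$ as well $N+1$. At wells $2,\dots,N$, the conditional odds of a step to the right against a step to the left are at most
$$q=e^{-((1-a)/2-o(1))/\varepsilon}.$$
Thus $q^{-k}$, evaluated at the current well $k$, is a supermartingale until well $1$ or $N+1$ is reached. Each attempt from $x_2$ reaches $G$ before $x_1$ with conditional probability at most $q^{N-1}$. Each passage from $x_1$ to $x_2$ has mean duration at least $c>0$. Hence $\mathbb E_{x_1}\tau\ge c\,q^{-(N-1)}$. ∎

For every fixed $a<1$, the ratio of the best exponent of a schedule to the best exponent of a feedback is therefore unbounded over objectives.

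## 5. Conclusion

Optimal temperature control obeys an Arrhenius law in which the controlled depth $H_a$ replaces the critical depth of simulated annealing. The same constant decides whether the discounted problem of [12] finds the global minimum, whatever the fixed weight of the entropy term. On the exponential scale, the solution of the HJB equation can be replaced by finitely many heated curves. The gain comes from intermediate local minima, where cooling protects the progress already made.

Several questions remain. We have not determined the prefactor of $T_\varepsilon$, which at constant temperature is given by the Eyring–Kramers formula [2, 4], nor the exact exponent of the best time schedule. It would also be useful to know whether good plans can be learned from trajectories, without prior global knowledge of $f$.
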